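\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Memory--Forgetting Exponent of a Linear Classifier Is Set by the Complex Singularities of Its Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

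\begin{document}
\maketitle

\begin{abstract}
A learner that meets its tasks one after another must summarize the past in order to avoid \textit{catastrophic forgetting}. Methods such as SketchOGD keep a fixed number of gradient directions, but it has been unclear how little forgetting a fixed memory permits once the loss is not quadratic. This paper answers the question for linear or linearized classifiers with features in the unit ball, weights confined to a ball of radius $R$, and a smooth convex loss $\ell$ that is decreasing and strongly convex near zero. Forgetting is the expected excess loss over joint training, on a worst-case stream fixed in advance. The memory is $k$ bits per parameter, and the number of parameters is large compared with $k$. Up to logarithmic factors in memory and error, and an arbitrarily small change of $R$, we show that the optimal forgetting is $1/k$ plus the largest possible $k$-th singular value of the kernel $\ell'(\ip{x}{w})$. A gradient-subspace sketch with unrestricted computation attains this bound, and no learner beats it. We then identify the best power law $k^{-\beta}$ valid at all radii below $R$. There is a universal family of convex sets $K_q\subset\C$, $1<q<2$, such that $\beta$ is the supremum of $1/2$ and of all $1/q$ for which $\ell$ extends holomorphically to the interior of $RK_q$. These sets are given by a variational formula, with explicit inner and outer bounds. For logistic regression, $\beta=1$ exactly when $R\le\pi$. At $R=\pi(1+\delta)$ we have $1-\beta\sim\delta/\log(1/\delta)$ as $\delta\downarrow0$, and $\beta=1/2+\Theta(1/R)$ for large $R$.
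\end{abstract}

\section{Introduction}
A model that keeps learning after deployment sees new tasks long after the data of old ones have been discarded. Training on the new data alone can destroy what was learned before \cite{mccloskey}. The usual remedies carry something forward, such as examples, curvature estimates or gradient directions. Over a long horizon, this summary must have a fixed size.

Orthogonal gradient descent (OGD) \cite{ogd} carries forward the gradients of past predictions and moves orthogonally to them. Min, Wright, Bernstein and Azizan \cite{sketchogd} gave it a fixed memory by sketching the gradients, calling the result SketchOGD. They bound the error of the sketch through the spectrum of the gradient matrix, and they relate this error to forgetting under a regularized squared loss. Their experiments concern classification, and they compare sketching with random sampling at equal memory.

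That comparison raises a basic question: \emph{what is the least forgetting that a given memory allows, and does a gradient subspace achieve it?} Two benchmarks are familiar for bounded linear models. Keeping $k$ random examples gives excess loss $O(k^{-1/2})$ for every Lipschitz loss. For the squared loss, keeping $k$ well-chosen directions gives $O(1/k)$ \cite{liberty,fd}. The second result uses the fact that a quadratic loss is determined by a covariance matrix. It says nothing about the logistic loss.

This paper settles the question, up to logarithms, for a broad class of convex losses in high dimension. The right spectrum turns out to belong to a kernel built from the loss, and its decay is governed by the behavior of the loss at \emph{complex} arguments. Throughout, features and output weights are bounded, the stream is fixed in advance, and the loss is admissible in the sense of Definition~\ref{def:loss}. The contributions are the following.
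\begin{enumerate}[leftmargin=0.8cm,itemsep=0pt,topsep=2pt]
\item[\S~\ref{sec:algorithm}] We give a one-pass sketch that protects the past loss at all admissible weights at once. It stores a few subspaces and small tables of coordinates, whatever the horizon.
\item[\S~\ref{sec:bounds}] We bound its forgetting by a kernel singular value, and prove a matching lower bound for all learners. The bounds agree up to logarithms and an arbitrarily small change of radius. They require $p\ge k^2$ and $p\ge 3k$ parameters, respectively.
\item[\S~\ref{sec:exponent}] We characterize the optimal exponent exactly, for every admissible loss, by holomorphy in a universal family of convex sets.
\item[\S~\ref{sec:logistic}] We locate a phase transition for logistic regression at weight norm $\pi$ and find its critical behavior.
\end{enumerate}

\subsection{Related Work}
\paragraph{Continual learning} PCA-OGD \cite{doan} and SketchOGD \cite{sketchogd} compress the memory of OGD. Chen, Papadimitriou and Peng \cite{cpp} show that memory must grow with the number of tasks in a general PAC model. Li, Wu and Braverman \cite{lwb} study memory for quadratic regularizers on two regression tasks. Xu \cite{xu} obtains nearly tight bit bounds for updates that protect a quadratic loss. Our lower bound hides a random frame in the first task and lets the second task query it. This device appears in \cite{xu} and, in related forms, in streaming linear algebra \cite{woodruff,dks}.

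\paragraph{Sketching a loss} Frequent Directions \cite{liberty,fd} handles quadratic losses. For generalized linear models, polynomial sufficient statistics \cite{pass} need memory exponential in the degree. The discrepancy method of Karnin and Liberty \cite{kl} gives error of order $\sqrt p/k$ with $k$ examples, which improves on sampling only when $k>p$. Li, Wang and Woodruff \cite{lww} use the spectrum of an inner-product kernel on the hypercube to prove lower bounds for evaluating sums of powers, and Andoni et al.\ \cite{andoni} adapt this to the hinge loss. Gopalan et al.\ \cite{gopalan} prove spectral lower bounds for estimating expectations by communication. We know of no earlier matching bounds for minimizing a general loss in high dimension.

\paragraph{Tools} Our sketch combines active subspaces \cite{constantine}, a semidefinite relaxation of subspace fitting \cite{vvyz} and merge-and-reduce \cite{bs}. The idea that Schatten-norm bounds force a kernel on spheres to be regular is due to Lafforgue and de la Salle \cite{lds} and Parcet, Ricard and de la Salle \cite{prs}, who obtain finite smoothness in fixed dimension. We work in all dimensions at once and find the exact domain of holomorphy. The continuation argument is modeled on Zerner's theorem \cite{zerner} and uses rescaling in the manner of Zalcman \cite{zalcman}. The outer bound on $K_q$ adapts the calculation of the entangling rate of a product Hamiltonian \cite{dur,clv}.

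\section{Background}
\subsection{Continual Learning with a Fixed Memory}
Consider a binary classifier that is linear in its weights, or is linearized around an initialization at which its output vanishes. Write $w\in\R^p$ for the displacement from initialization. An example is represented by $x\in\R^p$, its label times its model gradient, and incurs loss $\ell(\ip xw)$. We assume $\|x\|\le1$ and $\|w\|\le R$. For a distribution $\mu$ of examples, put
\[
F_\mu(w)=\E_{x\sim\mu}\,\ell(\ip xw).
\]

\begin{definition}[Admissible loss]\label{def:loss}
A loss $\ell:\R\to\R$ is \emph{admissible} if it is convex, has a locally Lipschitz derivative, satisfies $\ell'(0)<0$, and is strongly convex in a neighborhood of $0$.
\end{definition}

The logistic, exponential, squared and squared hinge losses are admissible. We write $L$ for a common bound on $|\ell'|$ and on the Lipschitz constant of $\ell'$ over $[-R,R]$.

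A \emph{learner with $M$ bits} reads $x_1,x_2,\dots$ once and keeps a state in $\{0,1\}^M$ between examples. It may use the time index, a random seed independent of the stream, and unlimited computation. At time $T$ it outputs, from its state, weights $\hat w_T$ with $\|\hat w_T\|\le R$.

\begin{definition}[Minimax forgetting]
Let $\mu_T$ be the empirical distribution of $x_1,\dots,x_T$. Define
\[
\CF_R(M,p)=\inf\sup\Big(\E F_{\mu_T}(\hat w_T)-\min_{\|w\|\le R}F_{\mu_T}(w)\Big).
\]
The infimum is over learners with $M$ bits, and the supremum is over horizons $T$ and streams fixed in advance. The forgetting at $k$ bits per parameter is $\CF_R(k)=\limsup_{p\to\infty}\CF_R(\lfloor kp\rfloor,p)$.
\end{definition}

\subsection{Protecting a Loss with a Subspace}
Let $B$ have orthonormal columns and put $\Pi=BB^\top$. OGD and its variants treat movement orthogonal to $B$ as harmless. The extent to which this holds for the past loss is measured by
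\[
\mathcal D_\mu(B)=\max_{\|w\|\le R}\|(I-\Pi)\nabla F_\mu(w)\|.
\]
Integrating along the segment from $\Pi w$ to $w$ gives
\begin{equation}\label{eq:protect}
|F_\mu(w)-F_\mu(\Pi w)|\le R\,\mathcal D_\mu(B)\qquad(\|w\|\le R).
\end{equation}
Moreover, $F_\mu(\Pi w)$ is the loss of $w$ on the projected examples $\Pi x$. It can therefore be evaluated from $B$ and the coordinates $B^\top x$.

\section{Sketching the Gradient Field}\label{sec:algorithm}
Fix $k\ge2$, and let $N=2^m$ be the least power of two with $N\ge k^2$. The basic operation, $\mathtt{Reduce}$, takes a list of at most $N$ examples with empirical distribution $\mu$. It chooses a basis $B$ with at most $2k$ columns. It then stores the columns of $B$ and the coordinates of each example, rounded to $k^{-2}$-nets of the corresponding unit balls. To decode an example, multiply the rounded basis by the rounded coordinates and project onto the unit ball. There are two rules for choosing $B$.

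\textbf{Sketching Method 1:} \textit{minimax subspace.} Among matrices $0\preceq Q\preceq I$ with $\Tr Q\le k$, choose one that minimizes
\[
\max_{\|w\|\le R}\nabla F_\mu(w)^\top(I-Q)\nabla F_\mu(w).
\]
Return its eigenvectors with eigenvalue greater than $1/2$.

\textbf{Sketching Method 2:} \textit{kernel-weighted PCA.} Let $G$ have the examples as columns, and let
\[
\Gamma_{ij}=\sum_{l\ge0}\frac{\ip{x_i}{x_j}^l}{(l+1)(l+2)}.
\]
Return the top $k$ eigenvectors of $G\Gamma G^\top$.

Method 1 is nearly optimal for every admissible loss, but we make no claim about its running time. Method 2 needs one eigendecomposition and does not depend on the loss. It replaces the matrix $GG^\top$ sketched in \cite{sketchogd} by a version that also sees higher powers of the inner products.

Algorithm~\ref{alg:main} applies either rule to a stream. A \emph{tree} has levels $0,\dots,m$, and level $i$ holds at most one reduced list of $2^i$ examples. To insert an example, reduce it and place it at level $0$. Whenever a level has two lists, decode them, reduce their union, and move the result up one level.

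\begin{algorithm}[t]
\caption{One-pass sketch of the past loss. Tree $j$ divides time into consecutive blocks of length $2^j$.}\label{alg:main}
\begin{algorithmic}
\STATE For each $j\ge1$, the seed marks an independent uniform time in each of blocks $2,\dots,N$ of tree $j$
\STATE Mark all times $1,\dots,N$ for tree $0$
\FOR{$T=1,2,\dots$}
\STATE Discard every tree $j$ with $2^jN<T$
\STATE Insert $x_T$ into every tree for which time $T$ is marked
\STATE Take the least $j$ with $T\le2^jN$
\STATE Let $\widehat F$ be the average loss on the decoded examples of tree $j$
\STATE Output a minimizer $\hat w_T$ of $\widehat F$ over $\|w\|\le R$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Bounds on Forgetting}\label{sec:bounds}
\subsection{A Spectrum Suited to the Loss}
\begin{definition}[Spectral profile]\label{def:profile}
A \emph{configuration of radius $t$} consists of finitely many points $x_i,w_j$ in a Euclidean space of any dimension, with $\|x_i\|\|w_j\|\le t$ for all $i,j$, together with probability weights $\mu_i,\nu_j$. For $g:[-t,t]\to\C$, let
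\[
A[g]_{ij}=\sqrt{\mu_i\nu_j}\;g(\ip{x_i}{w_j}).
\]
The \emph{spectral profile} of $\ell$ is $s_k(t)=\sup\sigma_k(A[\ell'])$, where $\sigma_k$ is the $k$-th largest singular value and the supremum is over configurations of radius $t$.
\end{definition}

Multiplying the $x_i$ by a constant and dividing the $w_j$ by it does not change $A[g]$. We may thus distribute the radius between the two sides as convenient. Since $\|A[\ell']\|_F\le L$ at radius $R$, we always have $s_k(R)\le L/\sqrt k$.

\subsection{Matching Bounds}
All proofs are given in the appendix.

\begin{lemma}[Error of one reduction]\label{lem:reduce}
Sketching Method 1 gives $\mathcal D_\mu(B)\le\sqrt2\,s_{k+1}(R)$. If $\ell$ extends holomorphically to a disc about $0$ of radius greater than $R$, then Sketching Method 2 gives $\mathcal D_\mu(B)\le C/k$, with $C=C(\ell,R)$.
\end{lemma}

\begin{theorem}[Optimal forgetting]\label{thm:main}
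Let $\ell$ be admissible and $0<r<R$. There are $c,C>0$, depending only on $\ell,r,R$, such that for all $k\ge2$:
\begin{enumerate}[label=(\alph*),leftmargin=0.7cm]
\item If $p\ge k^2$, Algorithm~\ref{alg:main} with Method 1 uses at most $Cpk\log^3k$ bits. At every horizon, its forgetting is at most
\[
C\log k\,\big(s_k(R)+1/k\big).
\]
\item If $p\ge3k$, every learner with at most $cpk$ bits has forgetting at least
\[
c\,\big(s_k(r)+1/k\big)
\]
on some stream consisting of two tasks.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bound places no restriction on what the learner stores. Hence replay buffers, regularizers and arbitrary encodings cannot improve on gradient subspaces in the worst case, beyond the stated slack. Under the holomorphy assumption of Lemma~\ref{lem:reduce}, the proof of (a) shows that Method 2 has forgetting $O(k^{-1}\log k)$, which is also optimal up to logarithms.
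\end{remark}

\section{Analysis of the Forgetting Exponent}\label{sec:exponent}
Theorem~\ref{thm:main} reduces the memory question to the decay of $s_k$. In this section we determine its exponent.

\begin{definition}[Forgetting exponent]
Let $\beta(\ell,R)$ be the supremum of those $\beta$ for which $\CF_r(k)=O(k^{-\beta})$ for every $r<R$. The implied constant may depend on $r$.
\end{definition}

Using radii below $R$ removes the effect of a singularity lying exactly at $\pm R$. For $1<q<2$, let $\|\cdot\|_q$ be the Schatten $q$-norm, and put
\[
N_q(g,t)=\sup\|A[g]\|_q,
\]
with the supremum over configurations of radius $t$. The following sets are defined using exponentials alone. They do not depend on the loss.

\begin{definition}[Universal domains]\label{def:K}
For $z\in\C$ let $e_z(s)=e^{zs}$, and define
\begin{align*}
H_q(z)&=\sup_{t>0}\tfrac1t\log N_q(e_z,t),\\
K_q&=\{\zeta\in\C:\re(z\zeta)\le H_q(z)\text{ for all }z\in\C\}.
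\end{align*}
We write $K_q^\circ$ for the interior of $K_q$.
\end{definition}

The set $K_q$ is closed, convex and symmetric about $0$, and it shrinks as $q$ increases. It can be estimated from both sides by elementary functions. Put
\begin{gather*}
\varphi_q(a)=\tfrac1q\log(\cos^qa+\sin^qa),\qquad 0<a<\pi/2,\\
c_q^-=\sup_a\frac{\varphi_q(a)}a,\qquad c_q^+=\sup_a\varphi_q'(a).
\end{gather*}

\begin{proposition}[Shape of the domains]\label{prop:shape}
For $1<q<2$, $z\in\C$ and $a>0$,
\begin{align}
H_q(z)&\ge\frac1{qa}\log\big(|\cosh az|^q+|\sinh az|^q\big),\label{eq:inner}\\
H_q(z)&\le\sup_{u,v>0}\frac{|z\,u^{q-1}v+\bar z\,uv^{q-1}|}{u^q+v^q}.\label{eq:outer}
\end{align}
Consequently, $K_q$ contains the rhombus with vertices $\pm1$ and $\pm ic_q^-$, where $c_q^->0$. It lies in the closed unit disc and in the strip $|\im\zeta|\le c_q^+\le(2-q)/q$. As $q\downarrow1$, the sets $K_q^\circ$ exhaust the open unit disc.
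\end{proposition}

The main analytic result is that these domains decide the finiteness of $N_q$ for all functions, apart from boundary behavior.

\begin{theorem}[Schatten bounds and holomorphy]\label{thm:holo}
Let $1<q<2$, and let $g:[-1,1]\to\C$ be continuous.
\begin{enumerate}[label=(\alph*),leftmargin=0.7cm]
\item If $g$ extends holomorphically to a neighborhood of $K_q$, then $N_q(g,1)<\infty$.
\item If $N_q(g,1)<\infty$, then $g|_{(-1,1)}$ extends holomorphically to $K_q^\circ$.
\end{enumerate}
\end{theorem}

Part (a) follows by writing $g$ as a superposition of exponentials. For (b), we enlarge a convex domain until it first meets an obstruction to continuation. Near that point, suitably rescaled high derivatives converge to a single exponential. Its growth rate shows that the point cannot lie in $K_q^\circ$.

\begin{theorem}[The exponent]\label{thm:exponent}
For every admissible $\ell$ and every $R>0$,
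\[
\beta(\ell,R)=\sup\Big(\{\tfrac12\}\cup\{\tfrac1q:q\in\mathcal Q\}\Big),
\]
where $\mathcal Q$ is the set of $q\in(1,2)$ for which $\ell|_{(-R,R)}$ extends holomorphically to $RK_q^\circ$.
\end{theorem}

\begin{corollary}[The two extremes]\label{cor:extremes}
For admissible $\ell$, we have $\beta(\ell,R)=1$ if and only if $\ell|_{(-R,R)}$ extends holomorphically to the disc $|\zeta|<R$. If $\ell$ fails to be real analytic at some point of $(-R,R)$, then $\beta(\ell,R)=1/2$. If it is real analytic on $[-R,R]$, then $\beta(\ell,R)>1/2$.
\end{corollary}

\begin{remark}
The squared and exponential losses have exponent $1$ at every radius. For the squared hinge loss $(1-s)_+^2$, the exponent jumps from $1$ to $1/2$ as $R$ passes $1$. Mollifying the hinge to an infinitely differentiable loss does not restore the exponent, as long as a point of nonanalyticity remains in $(-R,R)$.
\end{remark}

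\section{The Logistic Loss}\label{sec:logistic}
Let $\ell(s)=\log(1+e^{-s})$. Its derivative has poles exactly at the odd multiples of $i\pi$. Only the height $y_q=\max\{y:iy\in K_q\}$ of the domain therefore matters. By Proposition~\ref{prop:shape},
\begin{equation}\label{eq:height}
c_q^-\le y_q\le c_q^+.
\end{equation}
These bounds are the steepest chord from the origin and the steepest tangent of the same function $\varphi_q$.

\begin{theorem}[Phase transition at $\pi$]\label{thm:logistic}
For the logistic loss,
\[
\beta(\ell,R)=\sup\{1/q:1<q<2,\ Ry_q\le\pi\}.
\]
In particular:
\begin{enumerate}[label=(\alph*),leftmargin=0.7cm]
\item $\beta(\ell,R)=1$ for $R\le\pi$, and $1/2<\beta(\ell,R)<1$ for $R>\pi$.
\item As $\delta\downarrow0$,
\[
1-\beta\big(\ell,\pi(1+\delta)\big)=(1+o(1))\,\frac{\delta}{\log(1/\delta)}.
\]
\item For all sufficiently large $R$,
\[
\frac{2.36}R\le\beta(\ell,R)-\frac12\le\frac{2.92}R.
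\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds are close at intermediate radii too. For $q=4/3$ we have $c_q^+=1/(2\sqrt2)$ and $c_q^-\ge4\varphi_q(1/4)>0.324$. Thus $\beta\ge3/4$ for $R\le8.88$, and $\beta\le3/4$ for $R\ge9.70$.
\end{remark}

\section{Discussion}
The results support the design principle behind SketchOGD and also mark its limits. A stored subspace, together with coordinates in it, is a nearly optimal memory for every admissible loss. The subspace should capture the gradient of the \emph{loss} across the whole weight ball. Its advantage over random sampling ranges from a squared error rate to no polynomial gain at all. For the logistic loss, the advantage in exponent begins to erode at norm $\pi$, although nothing visible happens to the loss on the real line there.

The assumptions matter. The lower bound uses the requirement that the output lie in the weight ball, as is natural when a linearization is trusted only there. All guarantees concern the average past loss. An upper bound on $\beta$ excludes a faster power law holding for all large $k$; it does not assert that $\log\CF_R(k)/\log k$ converges. The paper is theoretical and reports no experiments.

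\paragraph{Future Work} We have not found $K_q$ in closed form. As $q\uparrow2$, finding its height is related to the entanglement that the phase $e^{i\ip xw}$ can create from a product state. It is also open whether a polynomial-time rule attains the optimal exponent when $1/2<\beta<1$. Adaptive streams and models whose features change during training are further directions.

\section{Conclusion}
For bounded linear classifiers in high dimension with an admissible loss, the least forgetting allowed by a fixed memory is, up to logarithms and a small change of radius, a singular value of the loss kernel plus $1/k$. Gradient subspaces attain it. The resulting exponent is decided by which of the universal domains $RK_q^\circ$ the loss can be continued to. For logistic regression this gives a sharp transition at weight norm $\pi$.

\appendix

\subsection{Proof of Lemma~\ref{lem:reduce}}
\emph{Method 1.} Take finitely many $w_j$ in the ball, with probability weights $\nu_j$. The matrix with columns $\sqrt{\nu_j}\nabla F_\mu(w_j)$ equals $XA$, where $A=A[\ell']$ and $X$ has columns $\sqrt{\mu_i}x_i$. Note that $\|X\|_F\le1$. Let $A_k$ be the rank-$k$ truncation of $A$, and let $P$ project onto the range of $XA_k$. Then
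\[
\|(I-P)XA\|_F\le\|X(A-A_k)\|_F\le s_{k+1}(R).
\]
So for every $\nu$, some feasible $Q$ satisfies
\[
\sum_j\nu_j\nabla F_\mu(w_j)^\top(I-Q)\nabla F_\mu(w_j)\le s_{k+1}(R)^2.
\]
The left side is affine in each of $\nu$ and $Q$. By the minimax theorem, one $Q$ satisfies the bound at every $w_j$. By compactness of the feasible set, one $Q$ satisfies it on the whole ball. The projection $\Pi$ onto the eigenvalues of $Q$ above $1/2$ has rank at most $2k$ and satisfies $I-\Pi\preceq2(I-Q)$. This proves the first claim.

\emph{Method 2.} Write $\ell'(s)=\sum_l a_ls^l$ and $\gamma_l=\sqrt{(l+1)(l+2)}$. Put $\phi(x)=(x^{\otimes l}/\gamma_l)_{l\ge0}$ and $\psi(w)=(\gamma_la_lw^{\otimes l})_{l\ge0}$. Then $\|\phi(x)\|\le1$, and the assumption on $\ell$ gives $\|\psi(w)\|\le C$. The operator $S=\E_\mu\,x\,\phi(x)^\top$ has nuclear norm at most $1$, and $SS^\top$ is proportional to $G\Gamma G^\top$. Hence $(I-\Pi)S$ has operator norm at most $1/k$. Finally, $\nabla F_\mu(w)=S\psi(w)$. \qed

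\subsection{Proof of Theorem~\ref{thm:main}(a)}
A $\delta$-net of the unit ball of $\R^d$ needs at most $(3/\delta)^d$ points. One reduced list therefore takes $O((pk+kN)\log k)=O(pk\log k)$ bits. Tree $j\ge1$ is nonempty only at times in $(2^j,2^jN]$. At most $m+1$ trees are thus in use at once, each with at most $m+1$ lists. This gives the memory bound.

Rounding moves a projected example by at most $(\sqrt{2k}+1)k^{-2}\le3/k$. By \eqref{eq:protect} and Lemma~\ref{lem:reduce}, one reduction changes the average loss of a list, uniformly in $w$, by at most
\[
\Delta=\sqrt2Rs_{k+1}(R)+3LR/k.
\]
Induction on the level shows that $\widehat F$ is uniformly within $(m+1)\Delta$ of the average loss of the examples inserted into its tree.

If $T\le N$, these are all the examples. Otherwise the chosen tree has $n=\lfloor T/2^j\rfloor\ge N/2\ge2$ complete blocks. It has received one independent uniform example from each of blocks $2,\dots,n$, and at most one further example. We have $|\ell(\ip xw)-\ell(0)|\le LR$. Hence ignoring the first block, the incomplete block and the further example changes the averages by $O(LR/n)$. By symmetrization and the contraction inequality \cite{lt}, the expected uniform difference between the remaining sample average and its mean is at most
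\[
\frac{4L}{n-1}\,\E\sup_{\|w\|\le R}\Big|\sum_{b=2}^n\xi_b\ip{\tilde x_b}w\Big|\le\frac{4LR}{\sqrt{n-1}},
\]
where $\tilde x_b$ are the samples and $\xi_b$ are independent signs. Thus
\[
\E\sup_{\|w\|\le R}|\widehat F(w)-F_{\mu_T}(w)|\le(m+1)\Delta+O(LR/k).
\]
The excess loss of a minimizer of $\widehat F$ is at most twice this uniform error. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
We show that for $k\ge1$, $p\ge5k$ and $M\le cpk$, any learner has worst-case forgetting $\varepsilon\ge c(s_{2k}(r)+1/k)$. The theorem follows on replacing $k$ by $\lfloor k/2\rfloor$. Constants depend only on $\ell,r,R$. Fix $0<\tau_0\le R$ such that, on $[-\tau_0,\tau_0]$, the loss is strongly convex and $\ell'\le\ell'(0)/2$.

Write $\R^p=\R^k\oplus\R^D$, with $D=p-k\ge4k$, and $w=(v,u)$. Let $U$ be a uniformly random $D\times k$ matrix with orthonormal columns. In both constructions below, the first task depends only on $U$ and the second only on an index $j$. We describe the tasks as weighted point sets. Repeating points approximates the weights arbitrarily well, with task lengths independent of $U$ and $j$. The outputs $(\hat v_j,\hat u_j)$, for all $j$, are then functions of the seed and the state after the first task.

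\emph{Step 1: what the state can reveal.} If a $D\times k$ matrix $Z$ is a function of that state and the seed, and $\|Z\|_F\le1$, then
\begin{equation}\label{eq:info}
\E\ip ZU\le3\sqrt{M/D}.
\end{equation}
To see this, realize $U$ as the polar factor of a standard Gaussian matrix $Y$. It is independent of $(Y^\top Y)^{1/2}$, so rotation invariance gives $\E[Y\mid U]=\gamma U$ for a scalar $\gamma$. Gordon's bound \cite{ds} gives $\gamma\ge\E\sigma_k(Y)\ge\sqrt D-\sqrt k\ge\sqrt D/2$. For a fixed seed there are at most $2^M$ candidates for $Z$. By Jensen's inequality and the Gaussian maximal inequality,
\[
\E\max_Z\ip ZU\le\gamma^{-1}\E\max_Z\ip ZY\le\gamma^{-1}\sqrt{2M\log2}.
\]

\emph{Step 2: the term $1/k$.} The first task is uniform on the points $\pm(e_i,Ue_i)/\sqrt2$, $i\le k$. The second has the same total weight and is supported on $\pm(e_j,0)$. Since $\ell'(\pm\tau)<0$ for $\tau=\tau_0/2$, we can choose its two weights so that its loss is minimized at $v_j=\tau$. The feasible point $(\tau e_j,-\tau Ue_j)$ minimizes both tasks. Convexity and strong convexity near $0$ give quadratic growth on bounded sets. The excess loss of any feasible $(v,u)$ is therefore at least
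\[
c(v_j-\tau)^2+\frac ck\big(v_j+\ip{Ue_j}u\big)^2.
\]
It follows that $\E\ip{Ue_j}{-\hat u_j}\ge\tau-C\sqrt{k\varepsilon}$ for every $j$. Apply \eqref{eq:info} to $Z=-[\hat u_1\cdots\hat u_k]/(R\sqrt k)$ to get
\[
\tau-C\sqrt{k\varepsilon}\le3R\sqrt{M/(Dk)}.
\]
For $M\le cpk$ with $c$ small, this yields $\varepsilon\ge c/k$.

\emph{Step 3: preparing a configuration.} Take a configuration with $\|x_i\|\le1$, $\|w_j\|\le r$ and $\sigma_{2k}(A[\ell'])\ge s_{2k}(r)/2$. Project all its points onto the top $k$ eigenvectors of $\sum_i\mu_ix_ix_i^\top$. The other eigenvalues are at most $1/k$, so $A[\ell']$ changes by at most $Lr/\sqrt k$ in Frobenius norm. The $(k+1)$-st singular value of the change is at most $Lr/k$. By Weyl's inequality, the projected configuration in $\R^k$ has $k$-th singular value
\begin{equation}\label{eq:sigma}
\sigma\ge s_{2k}(r)/2-Lr/k.
\end{equation}
If $\sigma=0$, Step 2 finishes the proof, so assume $\sigma>0$.

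Put $\alpha=\sqrt{r/R}$ and $\rho=\sqrt{1-\alpha^2}$. Rescale the points to $a_i,v^j\in\R^k$ with $\|a_i\|\le\alpha$ and $\|v^j\|\le\alpha R$, and set $z_{ij}=\ip{a_i}{v^j}$. The singular value decomposition gives functions $f_l$ orthonormal in $L^2(\mu)$ and $g_l$ orthonormal in $L^2(\nu)$, with
\[
\textstyle\sum_i\mu_i\ell'(z_{ij})f_l(i)=\sigma_lg_l(j),\qquad\sigma_l\ge\sigma\quad(l\le k).
\]
Define $d_i=k^{-1/2}(\sigma f_l(i)/\sigma_l)_{l\le k}$ and $\phi_j=k^{-1/2}(g_l(j))_{l\le k}$, and reweight by
\[
m_i=\mu_i\,\frac{1+\|d_i\|^2}2,\qquad b_i=\frac{2d_i}{1+\|d_i\|^2}.
\]
Then $\sum_im_i\le1$, $\|b_i\|\le1$, and
\begin{equation}\label{eq:frames}
\begin{gathered}
\textstyle\sum_im_i\ell'(z_{ij})b_i=\sigma\phi_j,\\
\textstyle\sum_im_ib_ib_i^\top\preceq2I/k,\qquad\sum_j\nu_j\phi_j\phi_j^\top=I/k.
\end{gathered}
\end{equation}

\emph{Step 4: the term $s_{2k}(r)$.} The first task gives weight $m_i$ to $(a_i,\rho Ub_i)$, which has norm at most $1$. Put $\eta=\tau_0/R$ and $W=2L/(\eta|\ell'(0)|)$. The second task gives weights $m_iW_{ij}^\pm$ to $\pm(\eta a_i,0)$. Here $W^\pm_{ij}\ge0$ sum to $W$ and are chosen so that
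\[
\psi_{ij}(z)=\ell(z)+W_{ij}^+\ell(\eta z)+W_{ij}^-\ell(-\eta z)
\]
is stationary at $z_{ij}$. This is possible because $\psi_{ij}'(z_{ij})$ is nonpositive when $W_{ij}^+=W$ and nonnegative when $W_{ij}^+=0$. Each $\psi_{ij}$ is $\kappa$-strongly convex on $[-R,R]$, for a constant $\kappa>0$. Add weight at the origin so that the tasks have total weights $1$ and $W$.

Up to an additive constant, $1+W$ times the average loss is
\[
\Phi(v,u)=\sum_im_i\big[\psi_{ij}(z_i)+\ell(z_i+y_i)-\ell(z_i)\big],
\]
where $z_i=\ip{a_i}v$ and $y_i=\rho\ip{Ub_i}u$. For feasible $(v,u)$, \eqref{eq:frames} gives $\sum_im_iy_i^2\le2R^2/k$. Also,
\begin{align*}
|\ell(z_i+y_i)-\ell(z_i)-\ell'(z_{ij})y_i|
&\le L|z_i-z_{ij}||y_i|+\tfrac L2y_i^2\\
&\le\tfrac\kappa2(z_i-z_{ij})^2+Cy_i^2.
\end{align*}
Strong convexity of $\psi_{ij}$ absorbs the first term. Therefore
\begin{align*}
\Phi(v,u)&\ge\Phi(v^j,0)+\rho\sigma\ip{U\phi_j}u-C/k,\\
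\Phi(v^j,u)&\le\Phi(v^j,0)+\rho\sigma\ip{U\phi_j}u+C/k.
\end{align*}
When $\phi_j\ne0$, compare the output with the feasible point $(v^j,-\rho RU\phi_j/\|\phi_j\|)$. This gives
\[
\rho\sigma\,\E\ip{U\phi_j}{-\hat u_j}\ge\rho^2R\sigma\|\phi_j\|-(1+W)\varepsilon-2C/k,
\]
and the inequality is trivial when $\phi_j=0$. Multiply by $\nu_j\|\phi_j\|$ and sum, using $\sum_j\nu_j\|\phi_j\|^2=1$ and $\sum_j\nu_j\|\phi_j\|\le1$. With $Z=-\sum_j\nu_j\|\phi_j\|\hat u_j\phi_j^\top$, we obtain
\[
\rho\sigma\,\E\ip ZU\ge\rho^2R\sigma-(1+W)\varepsilon-2C/k.
\]
Bessel's inequality gives $\|Z\|_F^2\le k^{-1}\sum_j\nu_j\|\phi_j\|^2\|\hat u_j\|^2\le R^2/k$. By \eqref{eq:info}, $\E\ip ZU\le\rho R/2$ whenever $M\le\rho^2Dk/36$. Hence $\sigma\le C(\varepsilon+1/k)$. Together with \eqref{eq:sigma} and Step 2, this proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:shape}}
Take $x,w$ uniform on $\{\pm\sqrt a\}$. Then $A[e_z]$ has singular values $|\cosh az|$ and $|\sinh az|$, which proves \eqref{eq:inner}.

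For \eqref{eq:outer}, denote its right side by $\kappa$. Fix a configuration with all points in the unit ball, padded with points of weight zero so that $M(t)=A[e_{tz}]$ is square. Let $X_l,W_l$ be the diagonal matrices of the $l$-th coordinates of the $x_i$ and $w_j$. Then
\[
M'=z\sum_lX_lMW_l,\qquad\sum_lX_l^2\preceq I,\qquad\sum_lW_l^2\preceq I.
\]
Write $M=U\operatorname{diag}(\sigma)V^*$ and $c_{ab}=\sum_l(U^*X_lU)_{ab}(V^*W_lV)_{ba}$. We have $c_{ba}=\overline{c_{ab}}$, and Cauchy--Schwarz gives $\sum_b|c_{ab}|\le1$. Since $q>1$, the function $\|M\|_q^q$ is differentiable, and
\begin{align*}
\frac1q\frac d{dt}\|M\|_q^q
&=\re\sum_{a,b}z\,\sigma_a^{q-1}\sigma_b\,c_{ab}\\
&=\frac12\re\sum_{a,b}\big(z\sigma_a^{q-1}\sigma_b+\bar z\sigma_a\sigma_b^{q-1}\big)c_{ab}\\
&\le\frac\kappa2\sum_{a,b}(\sigma_a^q+\sigma_b^q)|c_{ab}|\le\kappa\|M\|_q^q.
\end{align*}
As $\|M(0)\|_q=1$, we get $\|M(t)\|_q\le e^{\kappa t}$. This proves \eqref{eq:outer}.

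One-point configurations give $H_q(z)\ge|\re z|$. Next, $|\cosh az|\ge|\cos(a\im z)|$ and $|\sinh az|\ge|\sin(a\im z)|$, so \eqref{eq:inner} gives $H_q(z)\ge c_q^-|\im z|$. Thus $K_q$ contains the rhombus, and $c_q^->0$ because $q<2$.

The inequality $u^{q-1}v+uv^{q-1}\le u^q+v^q$ gives $H_q(z)\le|z|$, so $K_q$ lies in the unit disc. At $z=\pm i$, substituting $(u,v)=(\sin a,\cos a)$ or $(e^{-x},e^x)$ shows that the right side of \eqref{eq:outer} equals
\begin{equation}\label{eq:cplus}
c_q^+=\sup_{x>0}\frac{\sinh((2-q)x)}{\cosh(qx)}\le\frac{2-q}q.
\end{equation}
This gives the strip. Finally, $a^{-1}\log(|\cosh az|+|\sinh az|)=1-O(a)$ uniformly on $|z|=1$. Fix $a$ small and let $q\downarrow1$ in \eqref{eq:inner}. Since $H_q$ is positively homogeneous, $K_q$ eventually contains any given disc of radius less than $1$ about $0$. \qed

\subsection{Proof of Theorem~\ref{thm:holo}}
\emph{Part (a).} Let $\zeta\notin K_q$, and choose $z$ with $\re(z\zeta)>H_q(z)\ge|\re z|$. For $s\in[-1,1]$,
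\[
\frac1{\zeta-s}=z\int_0^\infty e^{-tz\zeta}e^{tzs}\,dt.
\]
Since $N_q(e_{tz},1)=N_q(e_z,t)\le e^{tH_q(z)}$, the triangle inequality gives
\[
N_q\big((\zeta-\cdot)^{-1},1\big)\le\frac{|z|}{\re(z\zeta)-H_q(z)}.
\]
The same $z$ works near $\zeta$, so the left side is locally bounded outside $K_q$. Cauchy's formula on the boundary of $(1+\delta)K_q$, for small $\delta>0$, proves (a).

\emph{Part (b).} Let $\mathcal B_t$ be the set of continuous $g:[-t,t]\to\C$ with $N_q(g,t)\le1$. Such functions satisfy $|g|\le1$. Also, $g\in\mathcal B_t$ if and only if $g(t\,\cdot)\in\mathcal B_1$. It suffices to treat $\mathcal B_1$.

Let $\mathcal C_t$ be the set of complex measures
\[
\omega=\sum_{i,j}Z_{ij}\sqrt{\mu_i\nu_j}\,\delta_{\ip{x_i}{w_j}},\qquad\|Z\|_{q/(q-1)}\le1,
\]
arising from configurations of radius $t$. By duality, $N_q(g,t)=\sup_{\omega\in\mathcal C_t}|\int g\,d\omega|$. Normalize two configurations of radii $t$ and $\sigma$ so that their points have norms at most $\sqrt t$ and $\sqrt\sigma$. Concatenating points and multiplying weights gives a configuration of radius $t+\sigma$. Schatten norms multiply under tensor products, so $\mathcal C_t*\mathcal C_\sigma\subset\mathcal C_{t+\sigma}$. Consequently, for $\sigma<t$,
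\begin{equation}\label{eq:semigroup}
g\in\mathcal B_t,\ \omega\in\mathcal C_\sigma\ \Longrightarrow\ \int g(\cdot+s)\,d\omega(s)\in\mathcal B_{t-\sigma}.
\end{equation}

\emph{Step 1: a common disc of holomorphy.} For a step $\sigma>0$, define commuting operators
\[
\mathsf Cg=\frac{g(\cdot+\sigma)+g(\cdot-\sigma)}2,\qquad\mathsf Sg=\frac{g(\cdot+\sigma)-g(\cdot-\sigma)}2.
\]
Take $x,w$ uniform on $\{\pm\sqrt\sigma\}^n$, with one extra constant coordinate that adds $\theta$ to every inner product. The radius is $|\theta|+n\sigma$. The characters of the cube diagonalize $A[g]$, with eigenvalue $\mathsf C^{n-i}\mathsf S^ig(\theta)$ occurring $\binom ni$ times. Thus, for $g\in\mathcal B_1$ and $|\theta|+n\sigma\le1$,
\begin{equation}\label{eq:cube}
|\mathsf C^{n-i}\mathsf S^ig(\theta)|\le\tbinom ni^{-1/q}.
\end{equation}
Now $\mathsf C^2-\mathsf S^2=I$, and $4\mathsf C\mathsf S=\Delta_{4\sigma}$ is the central difference of step $4\sigma$. Hence
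\[
\Delta_{4\sigma}^j=4^j\sum_{i=0}^n(-1)^i\tbinom ni\,\mathsf C^{2n-2i+j}\,\mathsf S^{2i+j}.
\]
The number $\binom{2n+2j}{2i+j}$ is at least $\binom ni^2$, by Vandermonde's identity. It is also at least $\binom{2n+2j}j\ge(2n/j)^j$. Choose an integer $J\ge1$ with $(2J)^{1/q-1/2}\ge16$, and put $n=Jj$. Applying \eqref{eq:cube} in dimension $2n+2j$ gives
\[
|\Delta_h^jg(\theta)|\le(Jj+1)4^{-j}\quad\text{for }|\theta|\le\tfrac12,\ \ 0<h\le\tfrac1{(J+1)j}.
\]

We use Whitney's theorem with Sendov's constant \cite{sendov}. It states that a continuous real function on an interval $I$ is uniformly within $6\Omega$ of a polynomial of degree less than $j$, where $\Omega$ bounds its $j$-th differences in $I$ with steps at most $|I|/j$. Apply this to the real and imaginary parts of $g$ on the interval $I$ of length $1/(J+1)$ centered at $0$. We obtain polynomials $P_j$ of degree less than $j$ with $\sup_I|g-P_j|\le12(Jj+1)4^{-j}$.

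By Bernstein's lemma, a polynomial $P$ of degree at most $j$ satisfies $|P|\le2^j\sup_I|P|$ inside the Bernstein ellipse of $I$ with parameter $2$. So $P_1+\sum_j(P_{j+1}-P_j)$ converges on that ellipse, with a bound independent of $g$. All members of $\mathcal B_1$ therefore extend, uniformly bounded, to a common disc about $0$.

By \eqref{eq:semigroup} with $\omega=\delta_\theta$, each $g\in\mathcal B_1$ is real analytic throughout $(-1,1)$. Hence an extension to a convex subdomain of the unit disc that agrees with $g$ near $0$ agrees with $g$ at all real points of that domain.

\emph{Step 2: the first obstruction.} Let $K'\subset K_q^\circ$ be the Minkowski sum of a compact convex set containing $0$ and a closed disc of positive radius about $0$. The interiors of such sets exhaust $K_q^\circ$, so it suffices to extend $\mathcal B_1$ to the interior of $K'$.

Call $\lambda\in(0,1]$ \emph{good} if $\mathcal B_1$ extends to a locally uniformly bounded family on the interior of $\lambda K'$. Small $\lambda$ are good by Step 1, and the supremum of the good values is good. Suppose that this supremum $\lambda$ is less than $1$, and let $D$ be the interior of $\lambda K'$. By scaling, $\mathcal B_t$ extends to $tD$ for every $t>0$.

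By the form of $K'$, there is $\epsilon>0$ such that each $\zeta\in\partial D$ can be written $\zeta=\zeta_*+2\epsilon\xi$, where $|\xi|=1$ and the open disc of radius $2\epsilon$ about $\zeta_*$ lies in $D$. Put
\[
\theta_0=\zeta_*+\epsilon\xi,\qquad a_n=\sup_{g\in\mathcal B_1}\frac{|g^{(n)}(\theta_0)|}{n!}.
\]
If $\limsup a_n^{1/n}<1/\epsilon$, Taylor series extend the family, uniformly bounded, to a disc about $\theta_0$ containing $\zeta$. Suppose this happened for every $\zeta\in\partial D$. Two such discs that overlap do so at a point of the segment between their centers, which lies in $D$. The extensions would therefore agree and cover a neighborhood of $\overline D$, contradicting the choice of $\lambda$. So we may fix $\zeta\in\partial D$ and a subsequence along which
\begin{equation}\label{eq:large}
a_n\epsilon^n\ge e^{-o(n)}.
\end{equation}

\emph{Step 3: rescaling at the obstruction.} Let $d(\theta,t)=2\epsilon t-|\theta-t\zeta_*|$. It is smooth and positive on a compact neighborhood $\mathcal U$ of $(\theta_0,1)$ in $\C\times\R$, and $d(\theta_0,1)=\epsilon$. For each $\delta\in(0,1)$, Cauchy's estimate gives
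\begin{equation}\label{eq:cauchy}
\frac{|g^{(n)}(\theta)|}{n!}\le C_\delta\big((1-\delta)\,d(\theta,t)\big)^{-n}
\end{equation}
for all $(\theta,t)\in\mathcal U$, $g\in\mathcal B_t$ and $n$. Define
\begin{gather*}
\psi(\theta,t)=\log d(\theta,t)-|\theta-\theta_0|^2-(t-1)^2,\\
S_n=\sup_{(\theta,t)\in\mathcal U}\ \sup_{g\in\mathcal B_t}\frac{|g^{(n)}(\theta)|}{n!}\,e^{n\psi(\theta,t)}.
\end{gather*}
This is finite by \eqref{eq:cauchy}. Choose $(\theta_n,t_n,g_n)$ with value at least $(1-1/n)S_n$. By \eqref{eq:large}, $S_n\ge e^{-o(n)}$ along the subsequence. Comparing with \eqref{eq:cauchy} for every $\delta$ shows that $(\theta_n,t_n)\to(\theta_0,1)$.

Put $z_0=\bar\xi/\epsilon$. At $(\theta_0,1)$, the derivative of $\psi$ in a direction $y\in\C$ of the first variable is $-\re(z_0y)$. Its derivative in $t$ is
\[
\frac{2\epsilon+\re(\bar\xi\zeta_*)}\epsilon=\re(z_0\zeta).
\]
Consider $f_n(y)=g_n^{(n)}(\theta_n+y/n)/g_n^{(n)}(\theta_n)$. Near-maximality gives
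\[
|f_n(y)|\le(1-\tfrac1n)^{-1}e^{n\psi(\theta_n,t_n)-n\psi(\theta_n+y/n,t_n)}\longrightarrow|e^{z_0y}|
\]
locally uniformly in $y$. By Montel's theorem, a further subsequence converges to an entire function $f$ with $f(0)=1$ and $|f(y)|\le|e^{z_0y}|$. By Liouville's theorem, $f(y)=e^{z_0y}$.

\emph{Step 4: contradiction.} Fix any $\sigma>0$ and $\omega\in\mathcal C_\sigma$. Its dilation by $1/n$ belongs to $\mathcal C_{\sigma/n}$. By \eqref{eq:semigroup},
\[
\tilde g_n=\int g_n(\cdot+s/n)\,d\omega(s)\in\mathcal B_{t_n-\sigma/n}.
\]
By the identity theorem, the same formula holds for the extensions on the convex open set
\[
\{\theta\in(t_n-\sigma/n)D:\ \theta+[-\sigma/n,\sigma/n]\subset t_nD\}.
\]
For large $n$ this set contains $0$ and $\theta_n$. Use $(\theta_n,t_n-\sigma/n,\tilde g_n)$ as a competitor in the definition of $S_n$. This gives
\[
\Big|\int f_n\,d\omega\Big|\le(1-\tfrac1n)^{-1}e^{n\psi(\theta_n,t_n)-n\psi(\theta_n,t_n-\sigma/n)}.
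\]
In the limit, $|\int e^{z_0s}\,d\omega(s)|\le e^{\sigma\re(z_0\zeta)}$. Since $\sigma$ and $\omega$ were arbitrary, $H_q(z_0)\le\re(z_0\zeta)$. But $\zeta\in K_q^\circ$ and $z_0\ne0$, so $\re(z_0\zeta)<H_q(z_0)$. This contradiction shows that $\lambda=1$. \qed

\subsection{Proofs of Theorem~\ref{thm:exponent} and Corollary~\ref{cor:extremes}}
Theorem~\ref{thm:main} and the bound $s_k(r)\le L/\sqrt k$ give $1/2\le\beta(\ell,R)\le1$.

Let $q\in\mathcal Q$ and $r<R$. Then $rK_q\subset RK_q^\circ$, so Theorem~\ref{thm:holo}(a), after scaling, gives $N_q(\ell',r)<\infty$. Hence $s_k(r)\le k^{-1/q}N_q(\ell',r)$. By Theorem~\ref{thm:main}(a), $\CF_r(k)=O(k^{-\beta})$ for every $\beta<1/q$.

Conversely, suppose that $1/2<\beta\le1$ and $\CF_r(k)=O(k^{-\beta})$ for all $r<R$. Theorem~\ref{thm:main}(b), applied with a pair of radii below $R$, gives $s_k(r)=O(k^{-\beta})$ for all $r<R$. For $q\in(1/\beta,2)$,
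\[
N_q(\ell',r)^q\le\sum_ks_k(r)^q<\infty.
\]
By Theorem~\ref{thm:holo}(b), $\ell'$ extends to $rK_q^\circ$ for every $r<R$, and so to $RK_q^\circ$. This domain is convex, so $\ell$ extends too. Thus $q\in\mathcal Q$, and letting $q\downarrow1/\beta$ proves the theorem.

The corollary follows from Proposition~\ref{prop:shape}. The sets $K_q^\circ$ lie in the open unit disc and exhaust it as $q\downarrow1$. Each contains $(-1,1)$. As $q\uparrow2$, they eventually lie in any given neighborhood of $[-1,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:logistic}}
The set $RK_q^\circ$ is convex and meets the imaginary axis in the open segment between $\pm iRy_q$. It therefore avoids the poles of $\ell'$ exactly when $Ry_q\le\pi$. Theorem~\ref{thm:exponent} gives the formula, and Corollary~\ref{cor:extremes} gives (a).

For (b), write $q=1+\epsilon$ with $\epsilon\downarrow0$. Taking $a=\epsilon$ in the definition of $c_q^-$ gives
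\[
c_q^-\ge\frac{\log(1+\epsilon^{1+\epsilon}+O(\epsilon^2))}{(1+\epsilon)\epsilon}=\epsilon^\epsilon-O(\epsilon).
\]
By \eqref{eq:cplus},
\[
c_q^+\le\sup_{x>0}e^{-2\epsilon x}(1-e^{-2x})=\sup_{0<y<1}y^\epsilon(1-y)\le\epsilon^\epsilon.
\]
So \eqref{eq:height} yields $1-y_q=\epsilon\log(1/\epsilon)+O(\epsilon)$. The function $y_q$ is nonincreasing in $q$. The infimum $\epsilon_*$ of those $\epsilon$ with $y_{1+\epsilon}\le1/(1+\delta)$ therefore satisfies $\epsilon_*\log(1/\epsilon_*)\sim\delta$. Hence $\epsilon_*\sim\delta/\log(1/\delta)$, and $1-\beta=\epsilon_*/(1+\epsilon_*)$.

For (c), put $\eta=1/q-1/2\downarrow0$, so that $2-q\sim4\eta$. By \eqref{eq:cplus},
\[
\frac{c_q^+}\eta\longrightarrow4\max_{x>0}\frac x{\cosh2x}=1.325\ldots.
\]
Let $\mathrm{Ent}(t)=-t\log t-(1-t)\log(1-t)$. Differentiating $\varphi_q$ in $q$ at $q=2$ gives
\[
\frac{c_q^-}\eta\ge\frac{2\varphi_q(1/2)}\eta\longrightarrow2\,\mathrm{Ent}\big(\sin^2\tfrac12\big)=1.078\ldots.
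\]
Each $y_q$ is positive, so $\beta(\ell,R)\to1/2$ as $R\to\infty$. The formula for $\beta$ and \eqref{eq:height} now give
\[
\frac\pi{1.326}\le R\big(\beta(\ell,R)-\tfrac12\big)\le\frac\pi{1.078}
\]
for all sufficiently large $R$, which proves (c). \qed

\end{document}
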